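\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\allowdisplaybreaks
\def\X{\mathcal{X}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\eps{\epsilon}

\begin{document}
\title{Distributed Subgradient Projection over Time-Varying Directed Graphs: The Sharp Range of the Surplus Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Directed-Distributed Projected Subgradient (D-DPS) algorithm for constrained convex optimization by $n$ agents, when the directed network may change at every iteration. We prove that all agents converge to one optimal solution whenever the surplus gain is at most $\kappa/(200n^2\tau_A\tau_B)$. Here $\tau_A$ and $\tau_B$ are the mixing times of the two weight sequences, and $\kappa$ is the overlap of their stationary vectors. The bound is sharp in all four parameters: every gain from $10\kappa/(n^2\tau_A\tau_B)$ up to one causes divergence on some such network. A slowly vanishing gain needs no knowledge of the network. The result is new even on a fixed graph, where we show that the gain condition of the earlier proofs cannot be met. We also construct estimates that converge to an optimal solution with objective error $O(1/\sqrt{k})$ uniformly, and $o(1/\sqrt{k})$ on each problem.
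\end{abstract}

\section{Introduction}\label{s1}
We consider a network of agents that minimize a sum of private convex functions over a common convex set. Estimation in sensor networks and learning from dispersed data both lead to this problem. In these settings links are often one-way, and they come and go. We first review what is known for the two types of network.

\textbf{Undirected Graphs:} With doubly stochastic weights and square-summable step-sizes, the distributed projected subgradient method converges to a minimizer,~\cite{NOP}. For its last iterate on a fixed graph, Ref.~\cite{Wu} proves the rate $O(\ln k/\sqrt{k})$, and removes the logarithm when the number of iterations is fixed in advance. The order $1/\sqrt{k}$ is the best dimension-free worst-case rate, even for a single agent,~\cite{NY}.

\textbf{Directed Graphs:} Subgradient-Push,~\cite{NO}, solves unconstrained problems over time-varying graphs, and its time averages converge at $O(1/\sqrt{k})$,~\cite{LL}. Constraints have been treated by dual averaging,~\cite{TLR}, by estimating the Perron vector,~\cite{MA}, by an epigraph reformulation,~\cite{Xie}, and, for smooth strongly convex functions, by Projected Push-Pull,~\cite{Akgun}. Another approach is the surplus consensus of Cai and Ishii,~\cite{CI}, which feeds an auxiliary variable back into the state through a gain $\eps$. Surplus methods exist for averaging,~\cite{CI2}, and for unconstrained optimization,~\cite{CHV}, over time-varying graphs. A tight bound on $\eps$ is known for continuous-time averaging over fixed balanced graphs,~\cite{KCY}.

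The work closest to ours is that of Xi and Khan,~\cite{XK}, who combined surplus consensus with projection to obtain D-DPS. The main theorem of Xin, Xi, and Khan,~\cite{XXK}, states that the iterates of D-DPS converge to a minimizer. It assumes a fixed graph, non-increasing square-summable step-sizes, and a gain below $(20+8n)^{-n}$ that also satisfies a second, implicit inequality. Both papers give the rate $O(\ln k/\sqrt{k})$ for the best iterate, and leave time-varying graphs open.

This paper determines, up to an absolute constant, the gains for which D-DPS converges over time-varying directed graphs. Theorem~\ref{thm_main} gives the explicit bound in Eq.~\eqref{gain}, allows non-monotone step-sizes, and also covers vanishing gains chosen without any network information. Theorem~\ref{thm_sharp} gives the matching lower bound. The earlier argument cannot be adapted for this purpose, because its implicit inequality fails for every gain that it considers (Proposition~\ref{prop_empty}). That argument bounds the effect of the projection in norm. We show instead that the projection preserves the contraction of the one slowly decaying mode of the algorithm (Lemma~\ref{lem_slow}).

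We then turn to rates. Theorem~\ref{thm_last} gives $O(1/\sqrt{K})$ for the last iterate of each agent. Theorem~\ref{thm_any} removes the need for a horizon and yields, at once, convergence to a minimizer and an error of $o(1/\sqrt{k})$. We know of no earlier distributed subgradient method with both properties.

\textbf{Notation:} The Euclidean norm is $\|\cdot\|$, the projection on $\X$ is $\mathcal{P}_\X$, and $\one$ is the vector of ones. For $x=(x_1,\ldots,x_n)$ with $x_i\in\R^p$, we write $(Sx)_i=\sum_js_{ij}x_j$ and
\[
\|x\|_1=\sum_i\|x_i\|,\qquad D(x)=\max_{i,j}\|x_i-x_j\|.
\]
For $v\in\R^n$ and $\sigma\in\R^p$, we set $v\sigma=(v_1\sigma,\ldots,v_n\sigma)$. The Dobrushin coefficient of a row-stochastic matrix $S$ is $\delta(S)=\frac12\max_{i,j}\sum_l|s_{il}-s_{jl}|$.

\section{Problem Formulation and Algorithm}\label{s2}
There are $n\ge2$ agents. Agent $i$ holds a convex function $f_i:\R^p\to\R$, and all agents know a non-empty closed convex set $\X\subseteq\R^p$. They seek to solve
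\[
\mbox{P1}:\quad\min_{x\in\X}\ f(x)=\sum_{i=1}^nf_i(x).
\]
At time $k$ they use a row-stochastic matrix $A_k=\{a_{ij}^k\}$ and a column-stochastic matrix $B_k=\{b_{ij}^k\}$. For $i\ne j$, the $(i,j)$ entries vanish unless $j$ can transmit to $i$ at that time.

\begin{assump}\label{a1}
There are integers $\tau_A,\tau_B\ge1$ such that, for all $k$,
\[
\delta(A_{k+\tau_A-1}\cdots A_k)\le\tfrac12,\quad
\delta\big((B_{k+\tau_B-1}\cdots B_k)^\top\big)\le\tfrac12.
\]
\end{assump}
\noindent As $l\to\infty$, all rows of $A_l\cdots A_k$ then converge to one stochastic vector $\pi^k$, and $(\pi^{k+1})^\top A_k=(\pi^k)^\top$.

\begin{assump}\label{a2}
There are $\kappa\in(0,1]$ and stochastic vectors $v^k$ with $v^{k+1}=B_kv^k$ such that, for all $k$,
\[
\sum_{i=1}^nv_i^k\min\{1,n\pi_i^{k+1}\}\ge\kappa.
\]
\end{assump}
\noindent For fixed weights, $\pi^k$ and $v^k$ can be taken to be the Perron vectors. If every $A_k$ is doubly stochastic, then $\kappa=1$. The sequences $\pi^k$ and $v^k$ are familiar from the analysis of Push-Pull methods,~\cite{SXK,Akgun}.

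The usual connectivity conditions imply both assumptions. Suppose that the diagonals are positive, the non-zero weights are at least $\eta>0$, and, for each of the two sequences, any $T$ consecutive graphs have a strongly-connected union. Then every product of $(n-1)T$ consecutive matrices has entries at least $\eta^{(n-1)T}$, and so does every $\pi^k$. This includes every fixed strongly-connected graph with self-loops.

\begin{assump}\label{a3}
At points of $\X$, all subgradients of all $f_i$ have norm at most $G$. Problem P1 has a non-empty solution set $\X^*$, with optimal value $f^*$.
\end{assump}
\noindent In particular, each $f_i$ is $G$-Lipschitz on $\X$. The first two assumptions remain true, with the same constants, if the time origin is moved forward.

\subsection{Algorithm: D-DPS}
Agent $i$ stores an estimate $x_i^k$ and a surplus $y_i^k$. Given a step-size $\alpha_k\ge0$, a gain $\eps_k>0$, and a subgradient $\nabla f_i^k$ of $f_i$ at $x_i^k$, it computes
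\begin{subequations}\label{alg}
\begin{align}
x_i^{k+1}&=\mathcal{P}_\X\big[(A_kx^k)_i+\eps_ky_i^k-\alpha_k\nabla f_i^k\big],\label{alga}\\
y_i^{k+1}&=x_i^k-(A_kx^k)_i+(B_ky^k)_i-\eps_ky_i^k.\label{algb}
\end{align}
\end{subequations}
With constant weights and gain, this is the algorithm of~\cite{XK,XXK}. We let $y^0$ be arbitrary and assume $x_i^0\in\X$, which costs nothing since it holds after one iteration. The critical gain will turn out to be of the order of
\begin{equation}\label{gain}
\bar\eps=\frac{\kappa}{200\,n^2\tau_A\tau_B}.
\end{equation}
Note that $\bar\eps\le1/800$.

\subsection{Preliminaries}
We use two standard facts.

\begin{lem}\label{lem_dob}
For row-stochastic $S,S'$, we have $\delta(SS')\le\delta(S)\delta(S')$ and $D(Sx)\le\delta(S)D(x)$. If $\sum_iy_i=0$, then $\|S^\top y\|_1\le\delta(S)\|y\|_1$.
\end{lem}
\begin{proof}
For $p=1$, see~\cite{Seneta}. For general $p$, apply the scalar bounds to the components along a unit vector. Then maximize over that vector for $D$, and integrate over the unit sphere for $\|\cdot\|_1$.
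\end{proof}

\begin{lem}\label{lem_proj}
Let $a\in\X$, $w\in\R^p$, $u=\mathcal{P}_\X[a+w]-a$, and $r=w-u$. Then $\langle r,a+u-x\rangle\ge0$ for all $x\in\X$, and each of $\|u\|$, $\|r\|$, $\|u-r\|$ is at most $\|w\|$.
\end{lem}
\begin{proof}
The first claim is the optimality condition of the projection. With $x=a$ it gives $\langle r,u\rangle\ge0$, and the rest follows from $w=u+r$.
\end{proof}

When $\X=\R$, $\alpha_k=0$, and $\eps_k=\eps$, the pair $(x^k,y^k)$ is multiplied at each step by
\begin{equation}\label{M}
M_k=\begin{bmatrix}A_k&\eps I\\I-A_k&B_k-\eps I\end{bmatrix}.
\end{equation}
For fixed weights and $\eps<(20+8n)^{-n}$, Refs.~\cite{XK,XXK} start from a bound $\Gamma\gamma^k$ on the distance from $M^k$ to its limit. Lemma~4 of each paper then requires $\eps\le(1-\gamma)/(2n\Gamma\gamma)$, which is to be achieved by reducing $\eps$. However, $\Gamma$ and $\gamma$ depend on $\eps$.

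\begin{prop}\label{prop_empty}
Let the weights be fixed, $0<\eps<\frac12$, and $0<\gamma<1$. Suppose that, for all $k\ge1$, the entries of $M^k-\frac1n\left[\begin{smallmatrix}\one\one^\top&\one\one^\top\\0&0\end{smallmatrix}\right]$ are at most $\Gamma\gamma^k$ in modulus. Then $\eps>(1-\gamma)/(2n\Gamma\gamma)$.
\end{prop}
\begin{proof}
Let $(x^k,y^k)=M^k(0,\one)$. Then $x^k\to\one$, and $|y_i^k|\le n\Gamma\gamma^k$ for $k\ge1$. Take a stochastic $\pi$ with $\pi^\top A=\pi^\top$. Since $\pi^\top x^{k+1}=\pi^\top x^k+\eps\pi^\top y^k$, we get
\[
1=\eps\sum_{k\ge0}\pi^\top y^k\le\eps+\frac{\eps n\Gamma\gamma}{1-\gamma},
\]
so the last term exceeds $\frac12$.
\end{proof}

\section{Convergence Analysis}\label{s3}
Assumptions~\ref{a1}--\ref{a3} hold throughout this section. We apply Lemma~\ref{lem_proj} at each agent, with $a=(A_kx^k)_i\in\X$ and
\begin{gather*}
w_i^k=\eps_ky_i^k-\alpha_k\nabla f_i^k,\\
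u_i^k=x_i^{k+1}-(A_kx^k)_i,\qquad r_i^k=w_i^k-u_i^k.
\end{gather*}
We track two averages,
\[
\bar z^k=\frac1n\sum_i(x_i^k+y_i^k),\qquad\bar x^k=\sum_i\pi_i^kx_i^k.
\]
The first is the accumulation state of~\cite{XK}, and it may lie outside $\X$. The second always lies in $\X$. By Eq.~\eqref{alg},
\begin{align}
\bar z^{k+1}&=\bar z^k-\frac1n\sum_i(r_i^k+\alpha_k\nabla f_i^k),\label{zbar}\\
\bar x^{k+1}&=\bar x^k+\sum_i\pi_i^{k+1}u_i^k.\label{xbar}
\end{align}
Define
\[
\sigma^k=n(\bar z^k-\bar x^k),\qquad e^k=y^k-v^k\sigma^k.
\]
The plan is as follows. The gap $\sigma^k$ decays slowly, at a rate proportional to the gain, while $D(x^k)$ and $e^k$ decay at the mixing rates of the network. We bound the three together and deduce consensus. We then show that $\bar z^k$ behaves like the iterate of a centralized subgradient method.

\subsection{Perturbation Bounds}
The first lemma shows that $\sigma^k$ contracts, whatever the set $\X$ is.

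\begin{lem}\label{lem_slow}
If $\eps_k\le1/n$, then
\[
\|\sigma^{k+1}\|\le(1-\kappa\eps_k)\|\sigma^k\|+n\eps_k\|e^k\|_1+3nG\alpha_k.
\]
\end{lem}
\begin{proof}
Drop the index $k$, and let $c_i=n\pi_i^{k+1}$, so that $c_i\ge0$ and $\sum_ic_i=n$. Eqs.~\eqref{zbar} and~\eqref{xbar} give
\[
\sigma^{k+1}=\sigma-\sum_i(r_i+c_iu_i+\alpha\nabla f_i).
\]
We split the first two terms of the sum as
\[
r_i+c_iu_i=\frac{c_i+1}{2}w_i+\frac{c_i-1}{2}(u_i-r_i).
\]
Here $w_i=\eps v_i\sigma+d_i$ with $d_i=\eps e_i-\alpha\nabla f_i$. By Lemma~\ref{lem_proj}, $\|u_i-r_i\|\le\eps v_i\|\sigma\|+\|d_i\|$. Since $\eps\sum_iv_i(c_i+1)/2\le1$, we obtain
\begin{align*}
\|\sigma^{k+1}\|\le{}&\Big(1-\eps\sum_iv_i\frac{c_i+1-|c_i-1|}{2}\Big)\|\sigma\|\\
&+\sum_i\frac{c_i+1+|c_i-1|}{2}\|d_i\|+nG\alpha.
\end{align*}
The two fractions equal $\min\{1,c_i\}$ and $\max\{1,c_i\}$. Apply Assumption~\ref{a2} to the first. The second is at most $n$, and its sum over $i$ is at most $2n$.
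\end{proof}

We measure all errors against the following envelope of the step-sizes:
\begin{equation}\label{env}
\begin{aligned}
\beta_0&=\max\{G\alpha_0,\ D(x^0)+\|y^0\|_1\},\\
\beta_{k+1}&=\max\{G\alpha_{k+1},\ (1-\kappa\eps_k/2)\beta_k\}.
\end{aligned}
\end{equation}
We also set $\omega_k=\beta_k/(\kappa\eps_k)$ and $U=14n/\kappa$.

\begin{lem}\label{lem_stab}
Let $\eps_k$ be non-increasing with $\eps_0\le\bar\eps$. Then, for all $k\ge0$,
\begin{align}
\|\sigma^k\|&\le12n\omega_k,\label{b1}\\
D(x^k)&\le5\tau_AU\beta_k,\label{b2}\\
\eps_k\|y^k\|_1+G\alpha_k&\le U\beta_k.\label{b3}
\end{align}
\end{lem}
\begin{proof}
Put $\beta_{-1}=\beta_0$. For $l\le k$ we have $\beta_l\le(1-\bar\eps)^{l-k}\beta_k$. For $\tau\in\{\tau_A,\tau_B\}$ we have $(1-\bar\eps)^\tau\ge9/10$. Grouping terms in blocks of length $\tau$ gives
\begin{equation}\label{conv}
\sum_{l=-1}^{k-1}2^{-\lfloor\frac{k-1-l}{\tau}\rfloor}\beta_l
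\le\tau\beta_k\sum_{h\ge0}\frac{(10/9)^{h+1}}{2^h}=\frac52\tau\beta_k.
\end{equation}

Eq.~\eqref{b1} holds at $k=0$, because $\|\sigma^0\|\le n\beta_0$. Assume that Eq.~\eqref{b1} holds at time $k$, and that Eqs.~\eqref{b2} and~\eqref{b3} hold at all times $l<k$.

We begin with the estimates. We have $x^{l+1}=A_lx^l+u^l$, where $\|u_i^l\|\le\|w_i^l\|\le U\beta_l$. Thus $D(u^l)\le2U\beta_l$, and also $D(x^0)\le2U\beta_{-1}$. Unroll the recursion and apply Lemma~\ref{lem_dob}, Assumption~\ref{a1}, and Eq.~\eqref{conv}, with $x^0$ as the term $l=-1$. This gives Eq.~\eqref{b2} at time $k$.

For the surplus, let $\tilde y^l=y^l-v^l\sum_jy_j^l$ and $q^l=x^l-A_lx^l-\eps_ly^l$. By Eq.~\eqref{algb},
\[
\tilde y^{l+1}=B_l\tilde y^l+\Big(q^l-v^{l+1}\sum_jq_j^l\Big).
\]
The components of the bracket sum to zero, and its $\|\cdot\|_1$ norm is at most
\[
2\|q^l\|_1\le2nD(x^l)+2U\beta_l\le12n\tau_AU\beta_l.
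\]
The components of $\tilde y^0$ also sum to zero, and $\|\tilde y^0\|_1\le2\beta_{-1}$. Unrolling as before, we get $\|\tilde y^k\|_1\le30n\tau_A\tau_BU\beta_k$. Since $e^k=\tilde y^k-v^k\sum_j(x_j^k-\bar x^k)$, Eq.~\eqref{gain} yields
\begin{equation}\label{ebound}
\eps_k\|e^k\|_1\le35\bar\eps n\tau_A\tau_BU\beta_k\le3\beta_k.
\end{equation}
Hence $\eps_k\|y^k\|_1+G\alpha_k\le(12n/\kappa+4)\beta_k\le U\beta_k$, which is Eq.~\eqref{b3} at time $k$.

Finally, Lemma~\ref{lem_slow} and Eq.~\eqref{ebound} give
\begin{align*}
\|\sigma^{k+1}\|&\le12n(1-\kappa\eps_k)\omega_k+6n\beta_k\\
&=12n\,\frac{(1-\kappa\eps_k/2)\beta_k}{\kappa\eps_k}\le12n\omega_{k+1}.
\end{align*}
This closes the induction.
\end{proof}

\subsection{Consensus in Estimates}
The single sequence $\omega_k$ now controls every disagreement in the network.

\begin{lem}\label{lem_cons}
Let $\eps_k$ be non-increasing with $\eps_0\le\bar\eps$.

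(a) For all $i$ and $k$,
\begin{gather*}
D(x^k)\le\tfrac12\omega_k,\qquad\|\bar x^k-\bar z^k\|\le12\omega_k,\\
\|x_i^k-\bar z^k\|\le\tfrac{25}2\omega_k,\qquad\|x_i^{k+1}-\bar z^k\|\le13\omega_k,
\end{gather*}
and $\|y^k\|_1\le14n\omega_k$.

(b) If $1/\eps_{k+1}-1/\eps_k\le\kappa/4$ for all $k$, and $\sum_k(\alpha_k/\eps_k)^2<\infty$, then $\sum_k\eps_k\omega_k^2<\infty$ and $\omega_k\to0$.
\end{lem}
\begin{proof}
(a) We have $U\beta_k=14n\eps_k\omega_k$, so $5\tau_AU\beta_k\le\omega_k/2$. By Lemma~\ref{lem_stab}, both $D(x^k)$ and $\|u_i^k\|$ are at most $\omega_k/2$. The points $x_i^k$ and $(A_kx^k)_i$ are within $D(x^k)$ of $\bar x^k$. The claims now follow from Eqs.~\eqref{b1} and~\eqref{b3} and the triangle inequality.

(b) The hypothesis gives $(1-\kappa\eps_k/2)\eps_k/\eps_{k+1}\le1-\kappa\eps_k/4$. By Eq.~\eqref{env},
\[
\omega_{k+1}^2\le\Big(1-\frac{\kappa\eps_k}{4}\Big)\omega_k^2+\Big(\frac{G\alpha_{k+1}}{\kappa\eps_{k+1}}\Big)^2.
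\]
The last term is summable, so $\omega_k^2$ converges and $\sum_k\eps_k\omega_k^2<\infty$. Since $1/\eps_k$ grows at most linearly, $\sum_k\eps_k=\infty$, and the limit must be zero.
\end{proof}

\subsection{Optimality}
In the next inequality, distances are measured at $\bar z^k$, but the objective is evaluated at the feasible point $\bar x^k$.

\begin{lem}\label{lem_fejer}
Let $\eps_k$ be non-increasing with $\eps_0\le\bar\eps$. For all $x\in\X$ and $k\ge0$,
\begin{align*}
\|\bar z^{k+1}-x\|^2\le{}&\|\bar z^k-x\|^2-\frac{2\alpha_k}{n}\big(f(\bar x^k)-f(x)\big)\\
&+420\,\eps_k\omega_k^2.
\end{align*}
\end{lem}
\begin{proof}
Lemmas~\ref{lem_proj} and~\ref{lem_cons}(a) give
\[
\langle r_i^k,\bar z^k-x\rangle\ge\langle r_i^k,\bar z^k-x_i^{k+1}\rangle\ge-13\omega_k\|r_i^k\|.
\]
By convexity and the Lipschitz bound,
\begin{align*}
\langle\nabla f_i^k,\bar z^k-x\rangle&\ge f_i(x_i^k)-f_i(x)-G\|\bar z^k-x_i^k\|\\
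&\ge f_i(\bar x^k)-f_i(x)-13G\omega_k.
\end{align*}
Let $W=\sum_i\|r_i^k\|+nG\alpha_k$. By Lemma~\ref{lem_proj} and Eq.~\eqref{b3},
\[
W\le\eps_k\|y^k\|_1+2nG\alpha_k\le16n\eps_k\omega_k.
\]
Expand $\|\bar z^{k+1}-x\|^2$ using Eq.~\eqref{zbar}. The error terms total at most
\[
\frac{26\omega_kW}{n}+\frac{W^2}{n^2}\le(416+256\eps_k)\eps_k\omega_k^2\le420\eps_k\omega_k^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\alpha_k\ge0$ satisfy $\sum_k\alpha_k=\infty$. Suppose that either

(a) $\eps_k=\eps\in(0,\bar\eps]$ is constant and $\sum_k\alpha_k^2<\infty$; or

(b) $\eps_k$ decreases to zero, $1/\eps_{k+1}-1/\eps_k\to0$, and $\sum_k(\alpha_k/\eps_k)^2<\infty$.

\noindent Then there is $x^\infty\in\X^*$ such that, for every agent $i$,
\[
\lim_{k\to\infty}x_i^k=x^\infty,\qquad\lim_{k\to\infty}y_i^k=0.
\]
\end{theorem}
\begin{proof}
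After moving the time origin in case (b), all hypotheses of Lemma~\ref{lem_cons} hold. Thus $\omega_k\to0$ and $\sum_k\eps_k\omega_k^2<\infty$. Apply Lemma~\ref{lem_fejer} with any $x^*\in\X^*$. Since $f(\bar x^k)\ge f^*$, the sequence $\|\bar z^k-x^*\|$ converges, and
\[
\sum_k\alpha_k\big(f(\bar x^k)-f^*\big)<\infty.
\]
Hence $\liminf_kf(\bar x^k)=f^*$. As $\bar x^k-\bar z^k\to0$, the sequence $\bar x^k$ is bounded, and a subsequence of it converges to some $x^\infty\in\X^*$. The convergent sequence $\|\bar z^k-x^\infty\|$ tends to zero along this subsequence, so $\bar z^k\to x^\infty$. Lemma~\ref{lem_cons}(a) completes the proof.
\end{proof}

For example, $\alpha_k=1/(k+1)$ and $\eps_k=(k+1)^{-1/4}$ satisfy (b). This choice involves none of $n$, $\tau_A$, $\tau_B$, $\kappa$, or $G$.

\subsection{Convergence Rate}
In this subsection the gain is a constant $\eps\le\bar\eps$, and $y^0=0$. Let $\theta=1-\kappa\eps/2$, and suppose that the step-sizes are positive with
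\begin{equation}\label{reg}
\alpha_l\le(1+k-l)\alpha_k\qquad\mbox{for }l\le k.
\end{equation}
A condition of this kind is also used in~\cite{Wu}. Define
\begin{equation}\label{E}
E=\frac{26}{(\kappa\eps)^2}\max\Big\{G,\frac{D(x^0)}{\alpha_0}\Big\}.
\end{equation}
Since $(1+h)\theta^h\le1/(1-\theta)$ for all integers $h\ge0$, Eq.~\eqref{env} gives $13\omega_k\le E\alpha_k$. By Lemmas~\ref{lem_cons}(a) and~\ref{lem_fejer},
\begin{equation}\label{close}
D(x^k),\ \|\bar x^k-\bar z^k\|,\ \|x_i^k-\bar z^k\|\le E\alpha_k,
\end{equation}
and, for all $x\in\X$,
\begin{align}
\frac{2\alpha_k}{n}\big(f(\bar x^k)-f(x)\big)\le{}&\|\bar z^k-x\|^2-\|\bar z^{k+1}-x\|^2\nonumber\\
&+E^2\alpha_k^2.\label{fejer2}
\end{align}
We first use the linearly decaying step-size of the centralized theory,~\cite{ZG,Defazio}. The proof compares suffix averages, as in~\cite{SZ,Defazio}.

\begin{theorem}\label{thm_last}
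Let $N=K+1$, $\rho>0$, and $\alpha_k=\rho(N-k)N^{-3/2}$ for $0\le k\le K$. Take any $x^*\in\X^*$ and let $R=\|\bar z^0-x^*\|$. Then, for every agent $i$,
\[
f(x_i^K)-f^*\le\frac{n}{\sqrt N}\Big(\frac{R^2}{\rho}+6E^2\rho\Big).
\]
Moreover, $\|x_i^K-x^*\|\le R+2E\rho$ and $D(x^K)\le E\rho N^{-3/2}$.
\end{theorem}
\begin{proof}
These step-sizes satisfy Eq.~\eqref{reg}. Let $a=\rho N^{-3/2}$, $t=N-l$, and
\[
S_l=\sum_{k=l}^K\alpha_k=\frac{at(t+1)}2,\qquad Q_l=\frac1{S_l}\sum_{k=l}^K\alpha_kf(\bar x^k).
\]
Sum Eq.~\eqref{fejer2} over $l\le k\le K$ with $x=\bar x^l$, and use Eq.~\eqref{close}. This gives
\[
\frac2nS_l\big(Q_l-f(\bar x^l)\big)\le E^2a^2(t^2+t^3),
\]
that is, $Q_l-f(\bar x^l)\le nE^2at$. For $l<K$, it follows that
\[
Q_{l+1}-Q_l=\frac{\alpha_l}{S_{l+1}}\big(Q_l-f(\bar x^l)\big)\le\frac{2nE^2at}{t-1}\le4nE^2a.
\]
Therefore $f(\bar x^K)=Q_K\le Q_0+4nE^2\rho/\sqrt N$.

Now sum Eq.~\eqref{fejer2} from $k=0$ with $x=x^*$. Since $\sum_k\alpha_k^2\le\rho^2$ and $S_0\ge\rho\sqrt N/2$, we obtain
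\[
Q_0-f^*\le\frac{n}{\sqrt N}\Big(\frac{R^2}{\rho}+E^2\rho\Big),\qquad\|\bar z^K-x^*\|\le R+E\rho.
\]
Eq.~\eqref{close} at $k=K$ gives the last two claims. It also gives $f(x_i^K)-f(\bar x^K)\le nGEa\le nE^2\rho/\sqrt N$, which completes the first.
\end{proof}

Theorem~\ref{thm_main} gives convergence without a rate, and Theorem~\ref{thm_last} gives a rate for one horizon. To obtain both, we use the convergent run to warm-start short trial runs. Comparing geometrically spaced step-sizes through function values is an idea from the restart literature,~\cite{RG}.

Let all agents start from one point $x^\circ\in\X$, and let $x^k$ denote a \emph{base run} with $\alpha_k=1/(k+1)$. Stage $j\ge1$ consists of the times $4^j\le k<4^{j+1}$. During it, alongside the base run, the agents do the following for $m=1,\ldots,j$ in turn, with $N_m=2^{2j-m}$.
\begin{enumerate}
\item Starting from $x^{4^j}$ and zero surplus, they run Theorem~\ref{thm_last} with $N=N_m$ and $\rho=2^{-m}$. Agent $i$ obtains a point $\chi_{i,m}\in\X$.
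\item Starting from the numbers $f_i(\chi_{i,m})-f_i(x^\circ)$ and zero surplus, they run Eq.~\eqref{alg} for $N_m$ iterations on the real line, with no constraint and zero step-size. Agent $i$ obtains a number $\phi_{i,m}$.
\end{enumerate}
This takes fewer than $2\cdot4^j$ iterations, so it fits in the stage. Agent $i$ then picks an index $m_i$ that minimizes $\phi_{i,m}+2^{-j}/m$, and reports $\hat x_i^k=\chi_{i,m_i}$ throughout stage $j+1$. For $k<16$ it reports $x^\circ$. Each time step costs at most two D-DPS iterations, and different agents may pick different indices.

\begin{theorem}\label{thm_any}
Let $x^\infty\in\X^*$ be the limit of the base run. For every agent $i$,
\[
\lim_{k\to\infty}\hat x_i^k=x^\infty,\qquad\lim_{k\to\infty}\sqrt k\,\big(f(\hat x_i^k)-f^*\big)=0.
\]
Moreover, $f(\hat x_i^k)-f^*\le Cn/\sqrt k$ for all $k\ge1$, where $C$ depends only on $G$, $\kappa\eps$, and the distance from $x^\circ$ to $\X^*$.
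\end{theorem}
\begin{proof}
Below, $C$ denotes various constants with this dependence. The base run satisfies Eq.~\eqref{reg}. By Eqs.~\eqref{close} and~\eqref{fejer2}, its estimates stay within $C$ of $x^\circ$, and $D(x^{4^j})\le C4^{-j}$. Let $d_j=\|\frac1n\sum_ix_i^{4^j}-x^\infty\|$. Then $d_j\le C$, and $d_j\to0$ by Theorem~\ref{thm_main}.

The first step-size of trial $m$ is $2^{-j-m/2}\ge4^{-j}$, so its constant $E$ is at most $C$. Theorem~\ref{thm_last}, with $x^*=x^\infty$, gives
\begin{align}
f(\chi_{i,m})-f^*&\le n2^{-j}\big(2^{3m/2}d_j^2+C2^{-m/2}\big),\label{t1}\\
\|\chi_{i,m}-x^\infty\|&\le d_j+C2^{-m},\label{t2}
\end{align}
and $\|\chi_{i,m}-\chi_{l,m}\|\le C4^{-j}$ for all agents $i,l$.

In step 2, the initial values are at most $C$ in modulus, and their mean is conserved as $\bar z$ by Eq.~\eqref{zbar}. By Eq.~\eqref{env} and Lemma~\ref{lem_cons}(a), $\phi_{i,m}$ differs from this mean by at most $C\theta^{N_m}\le C\theta^{2^j}\le C4^{-j}$. Each $f_l$ is $G$-Lipschitz on $\X$, so
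\[
\Big|\phi_{i,m}-\frac{f(\chi_{i,m})-f(x^\circ)}{n}\Big|\le C4^{-j}.
\]
The choice of $m_i$ and Eq.~\eqref{t1} now give, for every $m\le j$,
\begin{multline*}
\frac{2^j}{n}\big(f(\chi_{i,m_i})-f^*\big)+\frac1{m_i}\\
\le2^{3m/2}d_j^2+C2^{-m/2}+\frac1m+C2^{-j}.
\end{multline*}
In stage $j+1$ we have $\sqrt k<4\cdot2^j$, so $m=1$ gives the uniform bound. For $k<16$ that bound follows from the Lipschitz property.

Next let $j\to\infty$ with $m$ fixed, and then let $m\to\infty$. Both terms on the left are non-negative, so both tend to zero. The first gives the rate $o(1/\sqrt k)$. The second gives $m_i\to\infty$, and hence $\hat x_i^k\to x^\infty$ by Eq.~\eqref{t2}.
\end{proof}

The $o(1/\sqrt k)$ statement holds for each fixed problem and is not uniform, so it is consistent with the lower bound in~\cite{NY}.

\section{Sharpness Results}\label{s4}
We now show that Eq.~\eqref{gain} can be improved only by a constant factor. In the main example, most agents alternate between two slowly moving neighbors, and send the resulting surplus to the one at which it increases the disagreement.

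\begin{theorem}\label{thm_sharp}
Let $n\ge16$, $\tau_A,\tau_B\ge8$, $0<\kappa<1$, and
\[
\frac{10\,\kappa}{n^2\tau_A\tau_B}\le\eps\le1.
\]
There are entrywise positive weights of period two that satisfy Assumptions~\ref{a1} and~\ref{a2} with these parameters and have the following property. For $\X=\R$, any functions satisfying Assumption~\ref{a3}, and any bounded step-sizes, there is an $x^0$ such that D-DPS with gain $\eps$ and $y^0=0$ produces unbounded estimates $x^k$.
\end{theorem}
\begin{proof}
In the first two steps we find weights for which $M_1M_0$, see Eq.~\eqref{M}, has an eigenvalue of modulus greater than one.

\emph{Step 1: $\eps>2/n$.} Take the fixed weights $a_{i1}=b_{1i}=1$ for all $i$. Both Dobrushin coefficients are zero, and the sum in Assumption~\ref{a2} equals one. On states in which agents $2,\ldots,n$ are identical, the triple $(x_2-x_1,y_2,y_1)$ is multiplied at each step by
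\[
\begin{bmatrix}0&\eps&-\eps\\1&-\eps&0\\0&n-1&1-\eps\end{bmatrix}.
\]
The determinant is $-\eps(n-\eps)<-1$, which gives the required eigenvalue.

\emph{Step 2: $\eps\le2/n$.} Set
\[
\mu=\frac{2\kappa}{n\tau_A},\quad\nu=\frac1{\tau_A}-\mu,\quad b=\frac1{\tau_B},\quad L=n-2,
\]
and let $t\in[0,1]$. At all times, agents $1$ and $2$ use
\[
\begin{bmatrix}a_{11}&a_{12}\\a_{21}&a_{22}\end{bmatrix}=\begin{bmatrix}1-\mu&\mu\\\nu&1-\nu\end{bmatrix},
\]
together with $b_{11}=1-b$, $b_{21}=b$, and $b_{22}=1$. Each agent $i\ge3$ uses
\begin{align*}
a_{i2}&=1,\quad b_{2i}=1&&\mbox{for even }k,\\
a_{i1}&=1,\quad b_{1i}=t,\quad b_{2i}=1-t&&\mbox{for odd }k.
\end{align*}
All other weights are zero.

Every row of $A_k$ and of $B_k^\top$ is supported on $\{1,2\}$. The corresponding $2\times2$ blocks have Dobrushin coefficients $1-1/\tau_A$ and $1-1/\tau_B$. So each coefficient in Assumption~\ref{a1} is at most $(1-1/\tau)^{\tau-1}<\frac12$, for the respective $\tau$. Also $\pi_2^k=2\kappa/n$, and we may take $v_2^k=1$. The sum in Assumption~\ref{a2} is then $\min\{1,2\kappa\}>\kappa$.

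Consider the six-dimensional invariant space in which agents $3,\ldots,n$ are identical. We look there for solutions of period two of the linear recursion, which we write as
\[
x^{k+1}=A_kx^k+\eps y^k,\qquad x^{k+1}+y^{k+1}=x^k+B_ky^k.
\]
Let $s=x_3^1-x_3^0$. The equations of agent $3$ say that $y_3^0=s$, $y_3^1=-s$, $x_3^1=x_2^0+\eps s$, and $x_3^0=x_1^1-\eps s$. These are consistent exactly when
\begin{equation}\label{closure}
(1-2\eps)s=x_2^0-x_1^1.
\end{equation}
For $i=1,2$, write $x_i^k=m_i+(-1)^k\xi_i$ and $y_i^k=h_i+(-1)^k\eta_i$. The constant parts of the equations of these two agents are
\begin{gather*}
bh_1=-tLs/2,\\
\mu(m_2-m_1)=-\eps h_1,\qquad\nu(m_2-m_1)=\eps h_2.
\end{gather*}
Thus $m_2-m_1=\eps tLs/(2b\mu)$. The alternating parts are
\begin{align*}
2\xi_1+\mu(\xi_2-\xi_1)+\eps\eta_1&=0,\\
2\xi_2-\nu(\xi_2-\xi_1)+\eps\eta_2&=0,\\
2\xi_1+(2-b)\eta_1&=-tLs/2,\\
2\xi_2+2\eta_2+b\eta_1&=-(2-t)Ls/2.
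\end{align*}
Let $\Xi=|\xi_1|+|\xi_2|$ and $H=|\eta_1|+|\eta_2|$. Since $\mu+\nu\le\frac18$ and $b\le\frac18$, the two pairs of equations give
\[
\tfrac{15}8\,\Xi\le\eps H,\qquad\tfrac74H\le2\Xi+L|s|.
\]
With $\eps\le\frac18$ and $\eps L\le2$, these imply $\Xi\le\frac{64}{97}|s|\le\frac23|s|$. Taking $s=0$ shows that the $4\times4$ coefficient matrix, which does not involve $t$, is non-singular. Hence $\xi_1+\xi_2=s\varphi(t)$, where $\varphi$ is affine and $|\varphi|\le\frac23$ on $[0,1]$.

Since $x_2^0-x_1^1=m_2-m_1+\xi_1+\xi_2$, Eq.~\eqref{closure} becomes $s\Phi(t)=0$, where
\[
\Phi(t)=1-2\eps-\varphi(t)-\frac{\eps L}{2b\mu}\,t.
\]
We have $\Phi(0)\ge\frac34-\frac23>0$. The lower bound on $\eps$ gives $\eps L/(2b\mu)\ge5L/(2n)>2$, so $\Phi(1)<0$. Thus $\Phi$ has exactly one zero $t^*$, and $0<t^*<1$. The solutions with $s=0$ are the consensus states, in which all $x_i$ are equal and $y=0$. So a non-consensus solution of period two exists exactly when $t=t^*$.

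Let $\Pi_t$ be the restriction of $M_1M_0$ to the six-dimensional space. It fixes the consensus line and preserves the complementary hyperplane $\bar z=0$. Its characteristic polynomial on this hyperplane is
\[
\psi_t(\lambda)=\det(\lambda I-\Pi_t)/(\lambda-1).
\]
We have shown that, for $t\in[0,1]$, $\psi_t(1)=0$ exactly when $t=t^*$. Moreover, $\Pi_t-\Pi_0$ is $t$ times a fixed matrix of rank at most one, so $\psi_t(1)$ is affine in $t$. It is therefore negative at $t=0$ or at $t=1$. For that $t$, the monic polynomial $\psi_t$ has a real root greater than one.

\emph{Step 3: positive weights.} In both constructions, Assumptions~\ref{a1} and~\ref{a2} hold with strict inequalities. Replace each weight matrix $S$ by $(1-\zeta)S+\zeta\one\one^\top/n$. The Dobrushin coefficients and the spectral radius of $M_1M_0$ are continuous in $\zeta$. So are the periodic vectors $\pi^k$ and $v^k$, since they belong to a simple eigenvalue of the two-step products. All the strict inequalities therefore persist for small $\zeta>0$.

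\emph{Step 4: divergence.} Take $\ell_0\ne0$ with $\ell_0^\top M_1M_0=\lambda\ell_0^\top$ and $|\lambda|>1$, and let $\ell_1^\top=\ell_0^\top M_1$. Then $\ell_1$ is a left eigenvector of $M_0M_1$ for the same $\lambda$.

Suppose that $\ell_0=(0,c_0)$ and $\ell_1=(0,c_1)$. By Eq.~\eqref{M},
\begin{align*}
c_0^\top A_1&=c_0^\top,&c_1^\top&=c_0^\top(B_1-\eps I),\\
c_1^\top A_0&=c_1^\top,&\lambda c_0^\top&=c_1^\top(B_0-\eps I).
\end{align*}
By the Perron--Frobenius theorem, $c_0$ and $c_1$ are scalar multiples of positive vectors. For $c\ge0$, the entries of $c^\top(B_k-\eps I)$ lie between $-\eps\|c\|_\infty$ and $\|c\|_\infty$. Hence $|\lambda|\|c_0\|_\infty\le\|c_1\|_\infty\le\|c_0\|_\infty$, a contradiction. After exchanging even and odd times if necessary, we may thus assume that the $x$-part of $\ell_0$ is non-zero.

Now run D-DPS, and let $Z_j=\ell_0^\top(x^{2j},y^{2j})$. The terms $\alpha_k\nabla f_i^k$ are bounded, so $|Z_{j+1}-\lambda Z_j|\le C'$ with $C'$ independent of $x^0$. With $y^0=0$, choose $x^0$ so that $|Z_0|>C'/(|\lambda|-1)$. Then $|Z_j|$ grows geometrically. By Eq.~\eqref{alga} with $\X=\R$, a bounded $x^k$ would force a bounded $y^k$, so $x^k$ is unbounded.
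\end{proof}

Since $\kappa$ may be arbitrarily small, no constant gain in $(0,1]$ works on all networks of a given size $n\ge16$. The vanishing gain of Theorem~\ref{thm_main}(b) avoids this obstruction.

\section{Conclusions}\label{s5}
We have shown that D-DPS converges to a solution of the constrained problem over time-varying directed graphs. For $n\ge16$, $\tau_A,\tau_B\ge8$, and $\kappa<1$, the worst-case threshold for a constant gain lies between $1/200$ and $10$ times $\kappa/(n^2\tau_A\tau_B)$. A slowly vanishing gain works on every admissible network. With a second, concurrent run, the agents obtain estimates that converge to a minimizer with error $o(1/\sqrt k)$. Two questions remain. Our examples for small gains use weights that alternate in time, so the threshold for fixed weights may be larger. We have also not optimized the dependence of the rate constants on the network.

\end{document}
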